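\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cls}{\mathcal{C}_{\rho}^{\beta,p}}
\newcommand{\tl}{\tilde\ell}

\title{Sharper Risk Bounds for Gradient Descent\\ in Separable Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the population risk of unregularized Gradient Descent on linearly separable data with $k$ classes and margin $\gamma$. For loss templates that are $\beta$-smooth in the $p$-norm, \citet{SK25} bounded the risk after $T$ steps on $n$ examples by $\widetilde O(\beta k^{2/p}r^2/(\gamma^2\min\{T,n\}))$. Here $r$ is determined by the tail of the loss, and the hidden factor is at least of order $\log^3 n$. Under the same assumptions, we replace this factor by $O(\log(k/\gamma)\min\{\log(1/\gamma),\log\log n\})$, which stays bounded as $n$ grows. For $G$-Lipschitz templates we reduce the statistical term to $O(Gr/(\gamma^2n))$. This is a polynomial improvement for polynomial tails, and it answers a question that was open even for $k=2$. We also prove lower bounds for every tail and every $p\in[2,\infty]$. They show that our Lipschitz bound is tight when $G=O(\beta k^{2/p}r)$, and that without Lipschitzness a factor of $\log(1/\gamma)$ is necessary. The upper bounds rest on the stability of Gradient Descent under deletion of arbitrary sets of examples.
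\end{abstract}

\section{Introduction}

On separable data, the iterates of gradient descent (GD) may grow without bound, and yet they generalize. \citet{Soudry} explained this asymptotically for the logistic and cross-entropy losses by proving convergence in direction to the max-margin classifier. \citet{Ravi} extended the explanation to multiclass losses described by a \emph{template} \citep{WS}, a function of the differences between the score of the correct class and the other scores.

Finite-time guarantees came from \citet{Shamir} and \citet{SK22,SK23}. The most general multiclass result is due to \citet{SK25}. For a template that is $\beta$-smooth in the $L_p$ norm and has tail $\rho$, they proved the risk bound
\begin{equation}\label{eq:old}
\widetilde O\left(\frac{\beta k^{2/p}r^2}{\gamma^2T}+\frac{\beta k^{2/p}r^2}{\gamma^2n}\right),
\qquad r=\rho^{-1}(\epsilon/k),
\end{equation}
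where $\epsilon$ is the optimization accuracy. They also gave a lower bound for $p=2$.

This bound is proved by uniform convergence, so it uses only the norm and the training loss of the output. The hidden factor is at least of order $\log^3n$; in the binary case it is explicitly $\log^3n+\log(1/\delta)$ at confidence $1-\delta$ \citep{SK23}. Three questions remain. Which logarithms belong to GD, and which come from the analysis? Does a Lipschitz loss permit a better rate? Is $k^{2/p}$ the right dependence when $p>2$? The second question was raised by \citet{SK23}.

We show that, with no further assumptions and with the same step size, the risk is at most
\begin{equation}\label{eq:new}
O\left(\frac{\beta k^{2/p}r^2}{\gamma^2T}+\frac{\beta k^{2/p}r^2\,(\Lambda+\log(1/\delta))}{\gamma^2n}\right)
\end{equation}
with probability $1-\delta$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\lambda\log\left(2+\min\left\{\frac1\gamma,\frac{\log n}{\lambda}\right\}\right),
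\qquad \lambda=\log\frac{2k}{\gamma}.
\end{equation}
The factor $\Lambda$ is always $O(\log(nk/\gamma))$, and it is $O(\lambda^2)$ however large $n$ and $T$ are. It cannot be replaced by a constant, because we construct problems on which GD pays a factor of $\log(1/\gamma)$.

If the template is $G$-Lipschitz in the $L_\infty$ norm, we show that the second term can be replaced by $Gr/(\gamma^2n)$ in expectation. This is linear in $r$ and has no factor of $k^{2/p}$. For a tail of order $u^{-\alpha}$, it improves the rate of early-stopped GD from $n^{-\alpha/(\alpha+2)}$ to $n^{-\alpha/(\alpha+1)}$.

Our analysis assigns to each example a weight, namely the total size of the gradients it produced. Deleting a set of examples changes every prediction by at most the weight of that set, and a perceptron argument bounds the sum of all weights by $8r/\gamma^2$. This already gives the Lipschitz bound. For \eqref{eq:new}, we mix test examples of large loss into the training set and show that the weights let us identify them. A counting argument then shows that there are few such examples.

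\subsection{Summary of Contributions}
\begin{itemize}
\item Theorem~\ref{thm:main} proves \eqref{eq:new} for every loss covered by \eqref{eq:old}. It also improves the known bound for $k=2$.
\item Theorem~\ref{thm:lip} gives the rate $Gr/(\gamma^2n)$ for Lipschitz templates.
\item Theorem~\ref{thm:lower} is a lower bound for all $p\in[2,\infty]$ and all tails. It matches Theorem~\ref{thm:lip} up to constants when $G=O(\beta k^{2/p}r)$. For large $T$, it matches Theorem~\ref{thm:main} up to constants when $k$ and $n$ are polynomial in $1/\gamma$. Section~\ref{sec:lower} lists the gaps that remain.
\item Section~\ref{sec:ex} derives improved rates for the cross-entropy loss and for polynomial tails. It also gives a classification error of $O(1/(\gamma^2n))$, with no dependence on $k$ or $p$, for logistic-type losses.
\end{itemize}

\subsection{Additional related work}

\paragraph{Stability of GD.}
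Nonexpansiveness of gradient steps is the basis of the analyses of \citet{HRS}, \citet{LY} and \citet{Niko}. Closest to ours is \citet{SK22}, who bound the effect of deleting one example by its cumulative gradient, and bound gradients by losses. For self-bounded Lipschitz losses this gives $r^2/(\gamma^2n)$. We bound the gradients through the margin instead. That step is the perceptron argument of \citet{Nov}, which \citet{JT} used in the optimization analysis of GD.

\paragraph{Fast rates by uniform convergence.}
The bound \eqref{eq:old} builds on the local Rademacher analyses of \citet{SST} and \citet{RK}. For the zero-one loss, the tight uniform margin bound contains a logarithm of the sample size \citep{LS}, which suggests that removing $\log n$ requires properties of the algorithm.

\paragraph{Compression and deletion sets.}
Log-free bounds on the zero-one risk are known for stable compression schemes \citep{Zhiv,BHMZ} and for the hard-margin SVM \citep{HK}. The moment argument in Theorem~\ref{thm:lip} follows the approach of \citet{Zhiv}. \citet{HK} pass from a count of deletion sets to a risk bound through factorial moments, and Lemma~\ref{lem:guess} is a weighted form of that step. Our use of an online learner to bound the count is inspired by the sunflower theorem of \citet{FPS} for families of bounded Littlestone dimension. In our setting stability is only approximate, and losses of all magnitudes have to be controlled together.

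\paragraph{Lower bounds.}
Our instance for the $1/T$ term adapts those of \citet{Shamir} and \citet{SK23,SK25}. The reduction to a scalar problem by using a single label is from \citet{SK25}. The instance that forces $\log(1/\gamma)$ is, to our knowledge, new.

\section{Problem Setup}

We work in the model of \citet{SK25}. Examples $z=(x,y)\in\R^d\times[k]$, with $k\ge2$ and $\|x\|_2\le1$, come from a distribution $\D$. The \emph{margin vector} $m(W;z)\in\R^{k-1}$ of a matrix $W\in\R^{k\times d}$ has entries
\[
\langle W,V_{z,j}\rangle,\qquad V_{z,j}=(e_y-e_j)x^\top,\qquad j\in[k]\setminus\{y\}.
\]
Since $\|V_{z,j}\|_F\le\sqrt2$, we have $\|m(W;z)\|_\infty\le\sqrt2\|W\|_F$.

\begin{assumption}[Separability]\label{as:sep}
For some $W^*$ with $\|W^*\|_F\le1$, almost surely every entry of $m(W^*;z)$ is at least $\gamma>0$.
\end{assumption}

In particular $\gamma\le\sqrt2$. Logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants unless stated otherwise.

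\subsection{Loss Functions and Templates}

A loss $\ell$ has template $\tl:\R^{k-1}\to\R$ if $\ell(Wx,y)=\tl(m(W;z))$ for all $W$ and $z$. Its risk is $L(W)=\E_z\tl(m(W;z))$, and $\widehat L$ denotes the corresponding average over $n$ i.i.d.\ examples.

\begin{definition}[Tail function]
A tail function is a convex, strictly decreasing, $1$-Lipschitz and $\beta$-smooth function $\rho:[0,\infty)\to(0,\infty)$ that tends to zero and has $\rho(0)\ge1$ and $|\rho'(0)|\ge\frac12$.
\end{definition}

\begin{definition}[$\rho$-tailed class]
Let $p\in[2,\infty]$ and let $p'$ be its conjugate exponent. The class $\cls$ consists of the losses whose template is nonnegative and convex, satisfies $\|\nabla\tl(u)-\nabla\tl(v)\|_{p'}\le\beta\|u-v\|_p$ for all $u,v$, and satisfies $\tl(u)\le\sum_j\rho(u_j)$ on the positive orthant.
\end{definition}

We call a template \emph{$G$-Lipschitz} if $\|\nabla\tl\|_1\le G$ everywhere. The value $G=\infty$ is allowed and imposes no condition. Throughout we write
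\[
H=\beta k^{2/p}.
\]

\subsection{Unregularized Gradient Descent}

GD starts from $W_1=0$, iterates $W_{t+1}=W_t-\eta\nabla\widehat L(W_t)$, and returns $W_T$. We allow any step size $0<\eta\le1/(6H)$. Define $r>0$ and $\epsilon>0$ as the unique solution of
\begin{equation}\label{eq:r}
\epsilon=k\rho(r)=\frac{r^2}{\gamma^2\eta T}.
\end{equation}
The bound \eqref{eq:old} is stated for $\eta=1/(6H)$ and any $\epsilon'\le\frac12$ with $\eta\gamma^2T\le\rho^{-1}(\epsilon'/k)^2/\epsilon'$. Every such $\epsilon'$ has $\rho^{-1}(\epsilon'/k)\ge r$, so upper bounds in terms of $r$ cover all these choices.

\section{Risk Bounds for GD on Multiclass Losses}\label{sec:upper}

Our main result applies to the whole class $\cls$.

\begin{theorem}\label{thm:main}
Let $\ell\in\cls$, $\eta\le1/(6H)$ and $\delta\in(0,1)$, and let $\Lambda$ be as in \eqref{eq:Lambda}. For all $n$ and $T$, with probability at least $1-\delta$,
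\[
L(W_T)=O\left(\frac{r^2}{\gamma^2\eta T}+\frac{Hr^2\,(\Lambda+\log(1/\delta))}{\gamma^2n}\right).
\]
\end{theorem}

The second result is stronger when the following parameter is small:
\[
\kappa=\min\left\{\frac{G}{Hr},\ \frac1\gamma,\ \frac{\eta HT}{n}\right\}.
\]

\begin{theorem}\label{thm:lip}
Let $\ell\in\cls$ have a $G$-Lipschitz template, and let $\eta\le1/(6H)$. Then
\[
\E L(W_T)\le b:=\frac{8r^2}{\gamma^2\eta T}+\frac{8Gr}{\gamma^2n}.
\]
For $e^{-n}\le\delta<1$, we have $L(W_T)\le e\lceil\log(1/\delta)\rceil\, b$ with probability at least $1-\delta$. Moreover, for every $G\le\infty$,
\[
\E L(W_T)=O\left(\frac{r^2}{\gamma^2\eta T}+\frac{Hr^2\kappa}{\gamma^2n}\right).
\]
\end{theorem}

The case $\kappa=\eta HT/n$ of the last bound is the known stability estimate for smooth losses \citep[see][]{SK22}. We include it for comparison with the lower bound. The next two subsections present our tools, whose proofs are in Appendix~\ref{app:upper}.

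\subsection{Stability of GD under Deletions}

Fix $z_1,\dots,z_{2n}$ satisfying the almost sure conditions above, and put $f_i(W)=\tl(m(W;z_i))$. For $U\subseteq[2n]$, let $W(U)$ be the output of GD on $F_U=\frac1n\sum_{i\in U}f_i$. The normalization is $1/n$ whatever the size of $U$. Set
\[
R=\frac{4r}{\gamma},\qquad B=\frac{2R}{\gamma}=\frac{8r}{\gamma^2}.
\]
The first lemma collects the usual optimization guarantees.

\begin{lemma}\label{lem:opt}
For every $U\subseteq[2n]$, we have $\|W(U)\|_F\le R$ and $F_U(W(U))\le8\epsilon$.
\end{lemma}

With $W_t$ denoting the iterates on $F_U$, define the \emph{weight} of $i\in U$ by
\[
a_i(U)=\frac{2\eta}{n}\sum_{t<T}\|\nabla\tl(m(W_t;z_i))\|_1 .
\]

\begin{lemma}\label{lem:stab}
For all $A\subseteq U\subseteq[2n]$ and every example $z$,
\[
\|m(W(U);z)-m(W(U\setminus A);z)\|_\infty\le\sum_{i\in A}a_i(U).
\]
Furthermore, $\sum_{i\in U}a_i(U)\le B$ and $\sum_{i\in U}a_i(U)^2\le4R^2\eta HT/n$.
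\end{lemma}

To use this lemma without a Lipschitz loss, we pass to a shifted square root. Define
\[
\phi(u)=\left(\sqrt{2\tl(u)/H}-\sqrt{2\epsilon/H}\right)_+,\qquad \phi_i(W)=\phi(m(W;z_i)).
\]

\begin{lemma}\label{lem:root}
The function $\phi$ is $1$-Lipschitz in the $L_\infty$ norm, and $\frac H2\phi^2\le\tl\le H\phi^2+2\epsilon$. For every $U\subseteq[2n]$ and every $z$ satisfying the margin condition, $\phi(m(W(U);z))\le R$.
\end{lemma}

\subsection{Counting Test Examples of Large Loss}

Let the training set $S$ be a uniformly random $n$-element subset of $[2n]$, and regard its complement as the test set. All probabilities in the conclusions of this subsection are over $S$. For $l\ge1$, set $s_l=2^{-l}R$ and
\[
E_l(S)=\{i\notin S:\phi_i(W(S))>3s_l\},\qquad h_l(S)=|\{i\in S:\phi_i(W(S))>s_l\}|.
\]
We bound $|E_l(S)|$ by the following principle. The procedure in it may depend on $z_1,\dots,z_{2n}$, but it is not told $S$.

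\begin{lemma}\label{lem:guess}
Assign to each $n$-element set $S$ a set $E(S)\subseteq[2n]\setminus S$ and a number $c(S)\ge0$, and let $\tau\in(0,1]$. Suppose that, for every $S$ and every $A\subseteq E(S)$, a fixed randomized procedure given the set $S\cup A$ outputs $A$ with probability at least $\tau^{|A|}e^{-c(S)}$. Then, with probability at least $1-\delta$,
\[
|E(S)|\le\frac3\tau\left(c(S)+\log\frac2\delta\right).
\]
\end{lemma}

Our first procedure finds the elements of $A$ one at a time, by sampling according to the weights. It is efficient when $s_l$ is of order $r$ or smaller.

\begin{lemma}\label{lem:small}
For each $l\ge1$, with probability at least $1-\delta$,
\[
|E_l(S)|\le6h_l(S)+\frac{6B}{s_l}\log\frac4\delta .
\]
\end{lemma}

At larger scales, we use each element found to improve an approximation $P$ of $W(S)$, which then reveals further elements cheaply. An \emph{$s$-correction} replaces $P$ by $P+\frac s2V$, where $V=\pm V_{z_i,j}$ for some $i\in[2n]$ and $j\ne y_i$, and $\langle W(S)-P,V\rangle>s$. Since $\|V\|_F^2\le2$,
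\begin{equation}\label{eq:progress}
\|W(S)-P-\tfrac s2V\|_F^2\le\|W(S)-P\|_F^2-\tfrac12s^2 .
\end{equation}
Fix an integer $w\ge1$. For $l\le0$ put $P_l=0$ and $M_l=0$. For $l\ge1$, choose a \emph{longest} sequence of $s_l$-corrections starting from $P_{l-w}$; one exists by \eqref{eq:progress}. Let $N_l$ be its length and $P_l$ its endpoint, and put $M_l=M_{l-w}+N_l+1$. All these quantities depend on $S$.

\begin{lemma}\label{lem:large}
For every $S$, we have $\sum_{l\ge1}N_ls_l^2\le2wR^2$ and $\sum_{l\ge1}M_ls_l^2\le4wR^2$. For each $l\ge1$, with probability at least $1-\delta$,
\[
|E_l(S)|\le18\left(h_l(S)\log6+M_{l-w}\log(8nk)+N_l\log\frac{6kB}{s_l}+\log\frac8\delta\right).
\]
\end{lemma}

Only corrections made at least $w$ scales earlier are charged $\log n$. After summing over scales, this cost is discounted by $4^{-w}$, while the total grows only linearly in $w$.

\subsection{Proof of Theorem~\ref{thm:main}}

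\begin{proof}
Draw $z_1,\dots,z_{2n}$ i.i.d.\ and condition on them. Let
\[
J=\lceil\log_2(2/\gamma)\rceil,\qquad w=\min\left\{J,\ \left\lceil\log_4\left(2+\frac{\log n}{\lambda}\right)\right\rceil\right\}.
\]
Then $w\lambda=O(\Lambda)$ and $J=O(\lambda)=O(\Lambda)$. Apply Lemma~\ref{lem:large} for $l\le J$ and Lemma~\ref{lem:small} for $l>J$, with confidence parameter $2^{-l}\delta$. All the resulting bounds hold together with probability at least $1-\delta$.

Every $x\in[0,R]$ satisfies
\[
x^2\le36\sum_{l\ge1}s_l^2\,\mathbf 1\{x>3s_l\},\qquad \sum_{l\ge1}s_l^2\,\mathbf 1\{x>s_l\}\le\tfrac43x^2 .
\]
The first inequality gives $\sum_{i\notin S}\phi_i(W(S))^2\le36\sum_ls_l^2|E_l(S)|$. We bound the contributions to this sum in turn.
\begin{itemize}
\item By the second inequality and Lemmas~\ref{lem:opt} and~\ref{lem:root}, $\sum_ls_l^2h_l(S)\le\frac43\sum_{i\in S}\phi_i(W(S))^2=O(n\epsilon/H)$.
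\item For $l\le J$ we have $6kB/s_l\le48k/\gamma^2$. Hence $\sum_{l\le J}s_l^2N_l\log(6kB/s_l)=O(w\lambda R^2)$.
\item If $w=J$, then $M_{l-w}=0$ for all $l\le J$. Otherwise $4^{-w}\log(8nk)=O(\lambda)$, and $\sum_ls_l^2M_{l-w}=4^{-w}\sum_ls_l^2M_l$. In both cases $\sum_{l\le J}s_l^2M_{l-w}\log(8nk)=O(w\lambda R^2)$.
\item The confidence terms for $l\le J$ contribute $O(R^2(1+\log(1/\delta)))$.
\item Since $2^{-J}RB\le R^2$, we have $\sum_{l>J}s_lB\log(2^{l+2}/\delta)=O(R^2(J+\log(1/\delta)))$.
\end{itemize}
Thus, for a universal $C\ge4$, the test average $\Phi'=\frac1n\sum_{i\notin S}\phi_i(W(S))^2$ satisfies
\[
\Pr(\Phi'>t)\le\delta,\qquad\text{where}\quad t=C\left(\frac\epsilon H+\frac{R^2(1+\Lambda+\log(1/\delta))}{n}\right).
\]

Now remove the conditioning. The matrix $W(S)$ is distributed as $W_T$, and the test examples are i.i.d.\ and independent of it. Let $\Phi=\E_z\phi(m(W(S);z))^2$. Given the training set, $\Phi'$ has mean $\Phi$ and variance at most $R^2\Phi/n$. If $\Phi>2t\ge8R^2/n$, Chebyshev's inequality gives $\Phi'\ge\Phi/2>t$ with conditional probability at least $\frac12$. Hence $\Pr(\Phi>2t)\le2\delta$. Finally, $L(W(S))\le H\Phi+2\epsilon$ by Lemma~\ref{lem:root}. Replacing $\delta$ by $\delta/2$ and using \eqref{eq:r} completes the proof.
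\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

\begin{proof}
Suppose first that $G<\infty$. Put $b_i(U)=f_i(W(U))+Ga_i(U)$, so that $\sum_{i\in U}b_i(U)\le nb$ by Lemmas~\ref{lem:opt} and~\ref{lem:stab}. Let $S=[n]$. For any nonempty $A\subseteq[2n]\setminus S$, Lemma~\ref{lem:stab} gives $\max_{j\in A}f_j(W(S))\le\sum_{i\in A}b_i(S\cup A)$. Among the products that omit one factor, the one omitting the largest factor is the smallest. Therefore
\[
\prod_{j\in A}f_j(W(S))\le\sum_{i\in A}b_i(S\cup A)\prod_{j\in A\setminus\{i\}}f_j(W(S)).
\]
Take $A=\{n+1,\dots,n+q\}$ with $1\le q\le n$ and iterate. This produces one term for each ordering of $A$, and all terms have the same expectation. With $Y_t=b_{n+t}([n+t])$, we obtain
\[
\E L(W_T)^q=\E\prod_{j\in A}f_j(W(S))\le q!\;\E[Y_1\cdots Y_q].
\]
The product $Y_{t+1}\cdots Y_q$ is invariant under permutations of $z_1,\dots,z_{n+t}$, and the average of $Y_t$ over these permutations is at most $b$. So $\E[Y_t\cdots Y_q]\le b\,\E[Y_{t+1}\cdots Y_q]$, and $\E L(W_T)^q\le q!\,b^q$. The case $q=1$ is the first claim. Markov's inequality with $q=\lceil\log(1/\delta)\rceil$ gives the second.

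For the last claim, allow any $G$ and take $U=[n+1]$. Lemmas~\ref{lem:stab} and~\ref{lem:root} give
\[
\phi_i(W(U\setminus\{i\}))\le\phi_i(W(U))+\min\{a_i(U),R\}.
\]
Squaring, averaging over $i$ and using exchangeability,
\[
\E L(W_T)\le34\epsilon+\frac{2H}{n}\min\left\{RB,\ \frac{4R^2\eta HT}{n}\right\}.
\]
As $RB=2R^2/\gamma$, this covers the last two entries in the definition of $\kappa$. The first claim covers the remaining entry.
\end{proof}

\section{Tightness for Every Norm}\label{sec:lower}

The next theorem shows that the factor $k^{2/p}$ is needed for every $p$, and that a logarithm of $\kappa$ is needed as well.

\begin{theorem}\label{thm:lower}
Let $\rho$ be a tail function, $p\in[2,\infty]$, $k\ge2$ and $G\in[1,\infty]$. Suppose that $\gamma\le\frac18$, $n\ge1/\gamma^2$ and $\eta\le1/(6H)$, and that $T$ is large enough that $\epsilon\le\frac1{1600}$. Then some distribution satisfying Assumption~\ref{as:sep} and some $\ell\in\cls$ with a $G$-Lipschitz template give
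\[
\E L(W_T)=\Omega\left(\frac{r^2}{\gamma^2\eta T}+\frac{Hr^2\log(1+\kappa)}{\gamma^2n}\right).
\]
\end{theorem}

The theorem follows from three lemmas. Each is stated under its hypotheses, and an \emph{instance} means a distribution and a loss of the kind it requires.

\begin{lemma}\label{lem:lowT}
Some instance has $\E L(W_T)=\Omega(r^2/(\gamma^2\eta T))$.
\end{lemma}

\begin{lemma}\label{lem:lown}
Some instance has $\E L(W_T)=\Omega(\min\{Gr,Hr^2\}/(\gamma^2n))$.
\end{lemma}

\begin{lemma}\label{lem:lowlog}
There is a universal constant $\kappa_0$ such that, if $\kappa\ge\kappa_0$, some instance has $\E L(W_T)=\Omega(Hr^2\log\kappa/(\gamma^2n))$.
\end{lemma}

All three instances consist of one frequent point and a set of rare points at the vertices of a simplex. For Lemma~\ref{lem:lowlog}, each rare point has probability about $(\log\kappa)/n$, so a $\kappa^{-1/2}$ fraction of them is absent from the sample. To fit the observed vertices, GD must move away from the absent ones, whose margins fall to $-\Omega(\sqrt\kappa\,r)$. The proofs are in Appendix~\ref{app:lower}.

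The hard loss depends on $T$. This lets the same $r$ appear in the upper and lower bounds even for very slowly decaying tails.

When $\kappa=O(1)$, Theorems~\ref{thm:lip} and~\ref{thm:lower} determine the worst-case expected risk up to constants. At the other end, suppose that $G=\infty$ and $\eta HT\ge n/\gamma$, so that $\kappa=1/\gamma$. Suppose also that $k$ is polynomial in $1/\gamma$.\footnote{This holds whenever every class has positive probability. The rows of $W^*$ are then pairwise $\gamma$-separated, so $\binom k2\gamma^2\le k\|W^*\|_F^2$ and $k\le1+2/\gamma^2$.} If $n$ is polynomial in $1/\gamma$ too, then integrating Theorem~\ref{thm:main} over $\delta$ shows that the worst-case expected risk is
\[
\Theta\left(\frac{\beta k^{2/p}r^2\log(1/\gamma)}{\gamma^2n}\right),
\]
with constants depending on the polynomial degrees. For larger $n$, a gap of $O(\min\{\log\log n,\log(1/\gamma)\})$ remains. For intermediate $\kappa$ or larger $k$, the gap is $O(\Lambda/\log(1+\kappa))$. We do not close these gaps.

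\section{Examples}\label{sec:ex}

We now specialize the bounds to two families of tails. The proofs are in Appendix~\ref{app:ex}.

\subsection{Exponentially-tailed losses}

The cross-entropy loss has template $\log(1+\sum_je^{-u_j})$. It belongs to $\cls$ with $\rho(u)=e^{-u}$, $\beta=1$ and $p=\infty$ \citep{SK25}.

\begin{corollary}\label{cor:ce}
For the cross-entropy loss and $\eta=\frac16$,
\[
\E L(W_T)=O\left(\frac{\log^2(kT)}{\gamma^2T}+\frac{\log(kT)}{\gamma^2n}\right).
\]
\end{corollary}

The bound of \citet{SK22} has $\log^2(kT)$ in both terms. For the classification error $\operatorname{err}(W)=\Pr_z(\min_jm(W;z)_j\le0)$, the remaining logarithm in the second term disappears.

\begin{corollary}\label{cor:err}
Let $\ell\in\cls$ with $\rho(u)=e^{-u}$, and suppose that $\tl(u)\ge\log(1+e^{-\min_ju_j})$ for all $u$. If $\eta\le1/(6H)$ and $\eta T\ge k\gamma^2n^2\log^2(2kT)$, then
\[
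\E\operatorname{err}(W_T)\le\frac{32}{\gamma^2n}.
\]
\end{corollary}

This covers both cross-entropy and the $L_2$-smooth template $\sum_j\log(1+e^{-u_j})$. In this guarantee, the geometry of the template affects only the number of steps.

\subsection{Polynomially-tailed losses}

For $\alpha>0$ and $\beta\ge1+1/\alpha$, the function $\rho(u)=(1+u/\alpha)^{-\alpha}$ is a tail function.

\begin{corollary}\label{cor:poly}
For this tail, let $\ell\in\cls$ have a $G$-Lipschitz template with $0<G<\infty$. Let $r_0$ solve $k\rho(r_0)=Gr_0/(\gamma^2n)$. If $\eta\le1/(6H)$ and $\eta T=nr_0/G$, then
\[
\E L(W_T)\le16\,k^{\frac1{\alpha+1}}\left(\frac{\alpha G}{\gamma^2n}\right)^{\frac\alpha{\alpha+1}}.
\]
\end{corollary}

With the other parameters fixed, the best stopping time in \eqref{eq:old} gives $\widetilde O(n^{-\alpha/(\alpha+2)})$. For $\alpha=1$, the rate therefore improves from $n^{-1/3}$ to $n^{-1/2}$. The new exponent is optimal in the range of Theorem~\ref{thm:lower}: Lemmas~\ref{lem:lowT} and~\ref{lem:lown} give a worst-case risk of order at least $\rho(r)+r/n$, and this is at least of order $n^{-\alpha/(\alpha+1)}$ for every $r$.

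\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We first record three properties of templates in the class.

\emph{Smoothness.} On $\R^{k-1}$ we have $\|\cdot\|_1\le k^{1/p}\|\cdot\|_{p'}$ and $\|\cdot\|_p\le k^{1/p}\|\cdot\|_\infty$, so $\tl$ is $H$-smooth in the $L_\infty$ norm. The gradient of $f_i$ is the combination of the matrices $V_{z_i,j}$ whose coefficients are the partial derivatives of $\tl$. Hence $\|\nabla f_i\|_F\le\sqrt2\|\nabla\tl\|_1$, each $f_i$ is $2H$-smooth, and each $F_U$ is $4H$-smooth.

\emph{Self-boundedness.} Apply the smoothness inequality to the step $-\operatorname{sign}(\nabla\tl)\|\nabla\tl\|_1/H$. Since $\tl\ge0$, this gives
\begin{equation}\label{eq:self}
\|\nabla\tl\|_1^2\le2H\tl .
\end{equation}
The Euclidean version of the argument gives $\|\nabla F_U\|_F^2\le8HF_U$.

\emph{Monotonicity.} All partial derivatives of $\tl$ are nonpositive. Indeed, if $\partial_j\tl(u)>0$ for some $u$, convexity forces $\tl(\mathbf 1+te_j)\to\infty$ as $t\to\infty$. But $\tl\le k\rho(0)$ on the positive orthant.

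\begin{proof}[Proof of Lemma~\ref{lem:opt}]
For any matrix $\overline W$, convexity and $8H\eta\le\frac43$ give
\begin{equation}\label{eq:descent}
\|W_{t+1}-\overline W\|_F^2\le\|W_t-\overline W\|_F^2+2\eta F_U(\overline W)-\tfrac23\eta F_U(W_t).
\end{equation}
Take $\overline W=(r/\gamma)W^*$. All its margins are at least $r$, so its loss on every example is at most $k\rho(r)=\epsilon$, and $F_U(\overline W)\le2\epsilon$. Summing \eqref{eq:descent} and using $\eta T\epsilon=r^2/\gamma^2$, we get
\begin{equation}\label{eq:sum}
\|W_T-\overline W\|_F^2\le\frac{5r^2}{\gamma^2},\qquad \sum_{t\le T}F_U(W_t)\le\frac{8r^2}{\gamma^2\eta}.
\end{equation}
The first bound gives $\|W_T\|_F\le R$. Since $\eta\le1/(4H)$, the values $F_U(W_t)$ are nonincreasing, so the second bound gives $F_U(W_T)\le8\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
A gradient step on a convex $\beta'$-smooth function is nonexpansive when $\eta\le2/\beta'$ \citep{HRS}. Apply this to $F_{U\setminus A}$, whose iterates we denote by $W_t'$:
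\[
\|W_{t+1}-W'_{t+1}\|_F\le\|W_t-W'_t\|_F+\frac\eta n\sum_{i\in A}\|\nabla f_i(W_t)\|_F .
\]
Summing over $t$ gives $\|W(U)-W(U\setminus A)\|_F\le\sum_{i\in A}a_i(U)/\sqrt2$, which implies the first claim.

Monotonicity and separability give $\langle-\nabla f_i(W),W^*\rangle\ge\gamma\|\nabla\tl(m(W;z_i))\|_1$. Summing along the trajectory,
\[
R\ge\langle W(U),W^*\rangle\ge\frac\gamma2\sum_{i\in U}a_i(U).
\]
Finally, by Cauchy--Schwarz, \eqref{eq:self} and \eqref{eq:sum},
\[
\sum_{i\in U}a_i(U)^2\le\frac{8H\eta^2T}{n}\sum_{t<T}F_U(W_t)\le\frac{4R^2\eta HT}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
By \eqref{eq:self}, for every $\zeta>0$ the gradient of $\sqrt{2(\tl+\zeta)/H}$ has $L_1$ norm at most $1$. Letting $\zeta\to0$ proves the Lipschitz claim. The two inequalities follow from the definition of $\phi$ and $(a+b)^2\le2a^2+2b^2$. For $\overline W=(r/\gamma)W^*$ we have $\phi(m(\overline W;z))=0$, so \eqref{eq:sum} gives $\phi(m(W(U);z))\le\sqrt{10}\,r/\gamma\le R$.
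\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Fix $q\ge0$ and an input $U$ of size $n+q$. Distinct pairs $(S,A)$ with $S\cup A=U$ and $A\subseteq E(S)$ correspond to distinct outputs. The sum of $\tau^qe^{-c(S)}$ over these pairs is therefore at most $1$. Summing over $U$,
\[
\sum_S\binom{|E(S)|}{q}\tau^qe^{-c(S)}\le\binom{2n}{n+q}\le\binom{2n}{n}.
\]
Multiply by $2^{-q}/\binom{2n}n$ and sum over $q$ to obtain $\E_S[(1+\tau/2)^{|E(S)|}e^{-c(S)}]\le2$. The lemma follows from Markov's inequality and $\log(1+\tau/2)\ge\tau/3$.
\end{proof}

The next two proofs share some notation. Fix $l$ and write $s=s_l$, noting that $s\le B/2$. A procedure with input $U$ maintains a set $K\subseteq U$, from which it can compute
\[
C_K=\{i\in U\setminus K:\phi_i(W(U\setminus K))>2s\}.
\]
To \emph{draw an index}, it picks each $i\in U\setminus K$ with probability $a_i(U\setminus K)/B$ and aborts with the remaining probability. This is well defined by Lemma~\ref{lem:stab}.

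For the analysis, let $U=S\cup A$ with $A\subseteq E_l(S)$, and write $h=h_l(S)$. Call $K\subseteq A$ \emph{heavy} if $\sum_{i\in A\setminus K}a_i(U\setminus K)>s$. In that case a drawn index lies in $A\setminus K$ with probability at least $s/B$. If $K\subseteq A$ is not heavy, Lemmas~\ref{lem:stab} and~\ref{lem:root} give $|\phi_i(W(U\setminus K))-\phi_i(W(S))|\le s$ for all $i$, and hence
\begin{equation}\label{eq:light}
A\setminus K\subseteq C_K,\qquad |C_K\setminus A|\le h .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $\tau=s/(2B)\le\frac14$. Start with $K=\emptyset$ and toss a fair coin in each round. On tails, draw an index and add it to $K$. On heads, keep each element of $C_K$ independently with probability $\tau$, and output the kept elements together with $K$.

We claim that from any $K\subseteq A$, the output is $A$ with probability at least $\frac12\tau^{|A\setminus K|}(1-\tau)^h$. If $K$ is not heavy, which includes the case $K=A$, this follows from \eqref{eq:light}. If $K$ is heavy, the round adds an element of $A\setminus K$ with probability at least $\tau$, and the claim follows by induction on $|A\setminus K|$. Since $1-\tau\ge e^{-2\tau}$, Lemma~\ref{lem:guess} applies with $c(S)=2\tau h+\log2$.
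\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Within each residue class of $l$ modulo $w$, the chosen corrections form a single sequence starting from $0$. By \eqref{eq:progress} and $\|W(S)\|_F\le R$, each class contributes at most $2R^2$ to $\sum_lN_ls_l^2$. Consequently,
\[
\sum_lM_ls_l^2=\frac1{1-4^{-w}}\sum_l(N_l+1)s_l^2\le\frac43\left(2w+\frac13\right)R^2\le4wR^2 .
\]

\emph{The procedure.} Given $l$ and $w$, the matrix $P_{l-w}$ is determined by a word of length $M_{l-w}$. The word lists the signed matrices used in the corrections, with a separator after each scale. Its alphabet has $4n(k-1)+1\le4nk$ letters. The procedure picks a length $M\ge0$ with probability $2^{-M-1}$ and a uniform word of that length. It decodes the word into a matrix $P$, aborting if the word is malformed. Thus $P=P_{l-w}$ with probability at least $\frac12(8nk)^{-M_{l-w}}$.

To \emph{update at $i$} means to add $\frac s2V$ to $P$, where $V$ is uniform among the $2(k-1)$ matrices $\pm V_{z_i,j}$. The procedure keeps a set $Q$ of examined indices. It starts with $Q=K=\emptyset$ and repeats the following round.
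\begin{enumerate}
\item[(i)] If some $i\in U\setminus Q$ has $\phi_i(P)>2s$, add the smallest such $i$ to $Q$. Then, with probability $\frac13$ each, add $i$ to $K$, do nothing further, or update at $i$.
\item[(ii)] Otherwise toss a fair coin. On tails, draw an index and update at it. On heads, output $K$ together with a uniformly random subset of $C_K$.
\end{enumerate}

\emph{Success probability.} Call a state \emph{good} if $K=Q\cap A$ and $P$ was reached from $P_{l-w}$ by $s$-corrections. In a good state, exactly one of four cases occurs.
\begin{enumerate}
\item Rule (i) applies and $\phi_i(W(S))>s$. With probability $\frac13$ the procedure correctly records whether $i\in A$ and leaves $P$ unchanged. The state stays good.
\item Rule (i) applies and $\phi_i(W(S))\le s$. Then $i\notin A$ and $\phi_i(P)-\phi_i(W(S))>s$. Since $\phi$ is $1$-Lipschitz, some update at $i$ is an $s$-correction. With probability at least $1/(6k)$ the procedure makes it, and the state stays good.
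\item Rule (ii) applies and $K$ is heavy. Every $i\in A\setminus K$ lies outside $Q$, so $\phi_i(P)\le2s$, whereas $\phi_i(W(S))>3s$. Some update at each such $i$ is therefore an $s$-correction. With probability at least $s/(4kB)$ the procedure makes one, and the state stays good.
\item Rule (ii) applies and $K$ is not heavy. By \eqref{eq:light}, the procedure outputs $A$ in this round with probability at least $2^{-|A|-h-1}$.
\end{enumerate}
Consider any run in which these favorable outcomes occur. Case 1 arises at most $|A|+h$ times, because each index is examined once. Cases 2 and 3 together arise at most $N_l$ times, because $N_l$ is the length of a longest sequence of $s$-corrections from $P_{l-w}$. So the run reaches case 4. By backward induction on these two remaining counts, the output is $A$ with probability at least
\[
\frac12(8nk)^{-M_{l-w}}\cdot3^{-|A|-h}\left(\frac{s}{6kB}\right)^{N_l}\cdot2^{-|A|-h-1}.
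\]
Now apply Lemma~\ref{lem:guess} with $\tau=\frac16$ and
\[
c(S)=\log4+h\log6+M_{l-w}\log(8nk)+N_l\log(6kB/s).\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Since $\rho(r)=\epsilon/k\le\rho(0)/2$ and $\rho$ is $1$-Lipschitz, we have $r\ge\rho(0)/2$. Smoothness and $|\rho'(0)|\ge\frac12$ give $0\le\rho(1/(2\beta))\le\rho(0)-1/(8\beta)$. Hence
\begin{equation}\label{eq:rbig}
r\ge\tfrac12,\qquad Hr\ge\beta r\ge\tfrac1{16}.
\end{equation}

\paragraph{The loss.}
For a parameter $g\in[\frac1{16},G]$, define a continuous function $\psi$ by
\[
\psi(t)=\frac\epsilon2\left(1-\frac{5t}r\right)_+^2\quad(t\ge0),\qquad
\psi'(t)=-\min\left\{g,\ \frac{5\epsilon}r+\frac{H|t|}2\right\}\quad(t<0).
\]
From \eqref{eq:rbig} and $\epsilon\le\frac1{1600}$ we get $5\epsilon/r\le g$ and $25\epsilon/r^2\le H/2$. So $\psi$ is nonnegative, convex, nonincreasing, $g$-Lipschitz and $(H/2)$-smooth. Integrating its derivative gives
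\begin{equation}\label{eq:growth}
\psi(-t)\ge\tfrac14\min\{gt,Ht^2\}\qquad(t>0).
\end{equation}
Let $\tl(u)=\frac1{k-1}\sum_j\psi(u_j)$. This template is $g$-Lipschitz. It is $\beta$-smooth in the $L_p$ norm, because
\[
\|\nabla\tl(u)-\nabla\tl(v)\|_{p'}\le\frac{H\|u-v\|_{p'}}{2(k-1)}\le\frac{H\|u-v\|_p}{2(k-1)^{2/p}}\le\beta\|u-v\|_p .
\]
For $0\le t\le r$ we have $\psi(t)\le k\rho(r)/2\le(k-1)\rho(t)$, and $\psi$ vanishes beyond $r$. The loss therefore belongs to $\cls$.

\paragraph{The distribution.}
Choose an integer $1\le N\le1/(16\gamma^2)$ and a probability $\pi\le1/(32N)$. Put $c=1/N-16\gamma^2\in[0,1/N)$. Take vectors $\xi_1,\dots,\xi_N$ with the positive definite Gram matrix $\langle\xi_i,\xi_j\rangle=\mathbf 1\{i=j\}-c$, and a unit vector $x_0$ orthogonal to them. Each point $x_j=(\xi_j-x_0)/2$, for $j\in[N]$, has probability $\pi$. The remaining mass is on $x_0$, and every label is $1$. All points have norm at most $1$.

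The mean $\bar\xi$ of the $\xi_j$ satisfies $\langle\bar\xi,\xi_j\rangle=\|\bar\xi\|^2=16\gamma^2$. Let $W^*$ have first row $\gamma x_0+\frac3{16\gamma}\bar\xi$ and zeros elsewhere. Its squared norm is $\gamma^2+\frac9{16}\le1$, and all its margins equal $\gamma$. Thus Assumption~\ref{as:sep} holds.

\paragraph{The iterates.}
Let $n_j$ count the copies of $x_j$ in the sample. By induction, rows $2,\dots,k$ of $W_t$ coincide. The difference $v_t$ between the first two rows satisfies
\[
v_{t+1}=v_t-\frac{k\eta}{k-1}\sum_{j=0}^N\frac{n_j}{n}\psi'(\langle v_t,x_j\rangle)\,x_j .
\]
So $v_T=\sum_{j=0}^N\alpha_jx_j$, where $\alpha_j=0$ if $n_j=0$, and $0\le\alpha_j\le2\eta Tg\,n_j/n$ otherwise. The loss of $W_T$ on $x_j$ is $\psi(u_j)$, where $u_j=\langle v_T,x_j\rangle$.

The matrix $rW^*/(5\gamma)$ has zero loss. Using it as $\overline W$ in \eqref{eq:descent} gives $\widehat L(W_T)\le3\epsilon/50$. Let $\mathcal E$ be the event $n_0\ge n/2$, which has probability at least $\frac{15}{16}$ by Markov's inequality. On $\mathcal E$ we have $\psi(u_0)\le3\epsilon/25<\epsilon/8=\psi(r/10)$, so $u_0>r/10$. Writing $\sigma=\sum_{j\ge1}\alpha_j$, we conclude that on $\mathcal E$,
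\begin{equation}\label{eq:rare}
u_j=\frac{\alpha_j-c\sigma}4-\frac{u_0}2\le\frac{\alpha_j-c\sigma}4-\frac r{20}\qquad(j\in[N]).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lowT}]
Take $N=1$, $g=\frac1{16}$ and $\pi=\epsilon/(40r)=r/(40\gamma^2\eta T)$. With probability at least $\frac12$ we have $n_1\le2\pi n$, which implies $\mathcal E$. In that case $\frac14(1-c)\alpha_1=4\gamma^2\alpha_1\le\gamma^2\eta T\pi=r/40$, so \eqref{eq:rare} gives $u_1\le-r/40$. By \eqref{eq:growth} and \eqref{eq:rbig}, $\psi(u_1)=\Omega(r)$. Therefore $\E L(W_T)=\Omega(\pi r)=\Omega(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lown}]
Take $N=\lfloor1/(32\gamma^2)\rfloor$, $g=G$ and $\pi=1/n$, which is allowed since $n\ge1/\gamma^2$. For each $j\in[N]$, the event $\mathcal E\cap\{n_j=0\}$ has probability at least $\frac14-\frac1{16}$. On this event, \eqref{eq:rare} gives $u_j\le-r/20$. Hence $\E L(W_T)\ge\frac{3N}{16n}\psi(-r/20)$, and \eqref{eq:growth} finishes the proof.
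\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lowlog}]
Put $\mu=\sqrt\kappa$ and take
\[
N=\left\lfloor\frac1{16\mu\gamma^2}\right\rfloor,\qquad g=G,\qquad \pi=1-\mu^{-1/n}.
\]
Throughout, $\kappa_0$ is a sufficiently large constant. Since $\kappa\le1/\gamma\le n$, we have
\[
N\ge\frac1{32\mu\gamma^2}\ge\frac{\mu^3}{32},\qquad \frac{\log\mu}{2n}\le\pi\le\frac{\log\mu}{n},\qquad N\pi\le\frac{\log\mu}{16\mu\gamma^2n}\le\frac1{32}.
\]
Also $16\gamma^2\le1/(\mu N)$, so $c\ge1/(2N)$.

Let $Z$ be the number of $j\in[N]$ with $n_j=0$. Then $\E Z=N/\mu$. The events $\{n_j=0\}$ are pairwise negatively correlated, so $\operatorname{Var}Z\le N/\mu$. By Chebyshev's inequality, with probability at least $\frac12$ both $\mathcal E$ and $N/(2\mu)\le Z\le2N/\mu$ hold. We work on this event.

Let $I=\{j\in[N]:n_j>0\}$, so that $|I|=N-Z\ge N/2$, and let $\bar u$ be the average of $u_j$ over $I$. Jensen's inequality gives $|I|\psi(\bar u)\le n\widehat L(W_T)\le n\epsilon$. Using $\eta HT\ge\kappa n$,
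\[
\psi(\bar u)\le\frac{2n\epsilon}N\le\frac{64\mu nr^2}{\eta T}\le\frac{64Hr^2}\mu .
\]
Since $g\ge\kappa Hr$, \eqref{eq:growth} gives $\psi(-r/40)\ge Hr^2/6400$. For large $\kappa_0$ it follows that $\bar u>-r/40$. Averaging \eqref{eq:rare} over $I$ now yields
\[
\frac r{10}\le\sigma\left(\frac1{|I|}-c\right)=\sigma\left(\frac Z{N|I|}+16\gamma^2\right)\le\frac{5\sigma}{\mu N}.
\]
Thus $\sigma\ge\mu Nr/50$. By \eqref{eq:rare}, every absent point has $u_j\le-c\sigma/4\le-\mu r/400$. As $g\ge\mu Hr$, its loss is $\Omega(H\mu^2r^2)$. Therefore
\[
L(W_T)=\Omega(Z\pi H\mu^2r^2)=\Omega\left(\frac{N\mu Hr^2\log\mu}{n}\right)=\Omega\left(\frac{Hr^2\log\kappa}{\gamma^2n}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:lowT} gives the first term. Lemma~\ref{lem:lowlog} gives the second when $\kappa\ge\kappa_0$. When $\kappa<\kappa_0$, we have $\log(1+\kappa)=O(\min\{G/(Hr),1\})$, so Lemma~\ref{lem:lown} gives it. Choose the instance that corresponds to the larger term.
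\end{proof}

\section{Proofs for Section~\ref{sec:ex}}\label{app:ex}

For $\rho(u)=e^{-u}$, equation \eqref{eq:r} reads $r^2e^r=k\gamma^2\eta T$. Here $H\ge\beta\ge1$, so $\gamma^2\eta\le1$ and $r\le\max\{1,\log(kT)\}\le\log(2kT)$.

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
The gradient of the template has $L_1$ norm $\sum_je^{-u_j}/(1+\sum_je^{-u_j})\le1$. Apply Theorem~\ref{thm:lip} with $G=H=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:err}]
Let $U=[n+1]$, and suppose that $W(U\setminus\{i\})$ errs on $z_i$. By Lemma~\ref{lem:stab}, either $a_i(U)\ge r/2$, or some margin of $W(U)$ on $z_i$ is at most $r/2$. The first alternative holds for at most $2B/r=16/\gamma^2$ indices. The second implies $f_i(W(U))\ge\frac12e^{-r/2}=\frac12\sqrt{\epsilon/k}$, so by Lemma~\ref{lem:opt} it holds for at most $16n\sqrt{k\epsilon}$ indices. Exchangeability gives
\[
\E\operatorname{err}(W_T)\le\frac{16}{\gamma^2n}+16\sqrt{k\epsilon}.
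\]
The condition on $T$ ensures that $k\epsilon=kr^2/(\gamma^2\eta T)\le1/(\gamma^2n)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
For this value of $\eta T$, the solution of \eqref{eq:r} is $r=r_0$. Theorem~\ref{thm:lip} then gives $\E L(W_T)\le16Gr_0/(\gamma^2n)$. Since $\rho(u)\le(\alpha/u)^\alpha$, we have $r_0^{\alpha+1}\le\alpha^\alpha k\gamma^2n/G$, and substituting proves the claim.
\end{proof}

\end{document}
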